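# A DIRECT PROOF OF THE FERNÁNDEZ–IZMAILOV–SOLODOV THEOREM ON PRIMAL SUPERLINEAR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernández, Izmailov, and Solodov proved that a perturbed sequential quadratic programming (SQP) sequence converging to a Karush–Kuhn–Tucker point has a Q-superlinearly convergent primal part, provided the limiting multiplier is noncritical and the perturbations are suitably small. Under second-order sufficiency less is required of the perturbations, and in neither case is a constraint qualification needed. Their proof, like the later ones known to us, goes through a primal error bound. We give one short proof of both cases that uses no error bound. It rests on the observation that the dual error term in the iteration is eventually orthogonal to the limit of the scaled primal errors, along any subsequence on which that limit exists. Besides elementary properties of projections, the only tools are Taylor's formula, one convergent subsequence, and the Farkas lemma. The primal error bounds of the original paper then follow from the theorem, as do its results for quasi-Newton SQP and two related methods, all under the original assumptions.

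**Key words.** sequential quadratic programming, primal superlinear convergence, Dennis–Moré condition, noncritical multipliers, second-order sufficiency

**AMS subject classifications.** 90C30, 90C55, 65K05

## 1. Introduction

This paper concerns Newton-type methods for the problem

$$
\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ g(x)\le 0. \tag{1.1}
$$

The data $f:\mathbf R^n\to\mathbf R$, $h:\mathbf R^n\to\mathbf R^l$, and $g:\mathbf R^n\to\mathbf R^m$ have second derivatives that exist around a point $\bar x$ and are continuous at $\bar x$. Put $L(x,\lambda,\mu)=f(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle$, and write $L_x$ and $L_{xx}$ for its gradient and Hessian in $x$. Throughout, $(\bar x,\bar\lambda,\bar\mu)$ is a fixed solution of the Karush–Kuhn–Tucker (KKT) system

$$
L_x(x,\lambda,\mu)=0,\quad h(x)=0,\quad \mu\ge0,\quad g(x)\le0,\quad\langle\mu,g(x)\rangle=0 .
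$$

We work in the perturbed SQP (pSQP) framework of [6, 7]; see also [9]. A sequence $\{(x^k,\lambda^k,\mu^k)\}$ with steps $d^k=x^{k+1}-x^k$ is a *pSQP sequence*, with perturbations $(\omega_1^k,\omega_2^k,\omega_3^k)\in\mathbf R^n\times\mathbf R^l\times\mathbf R^m$, if for every $k$

$$
L_x(x^k,\lambda^{k+1},\mu^{k+1})+L_{xx}(x^k,\lambda^k,\mu^k)d^k+\omega_1^k=0, \tag{1.2}
$$

$$
h(x^k)+h'(x^k)d^k+\omega_2^k=0, \tag{1.3}
$$

$$
\mu^{k+1}\ge0,\quad s^k\le0,\quad\langle\mu^{k+1},s^k\rangle=0,\qquad\text{where } s^k=g(x^k)+g'(x^k)d^k+\omega_3^k. \tag{1.4}
$$

This is system (1.5) of [6] with the multiplier terms collected. Zero perturbations give the basic SQP method, and other choices appear in section 4.

Stating the known results requires the index sets

$$
A=\{i\mid g_i(\bar x)=0\},\quad N=\{i\mid g_i(\bar x)<0\},\quad A_+=\{i\in A\mid\bar\mu_i>0\},\quad A_0=A\setminus A_+,
$$

the matrix $H=L_{xx}(\bar x,\bar\lambda,\bar\mu)$, and the subspace $C_+$ and critical cone $C$ defined by

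$$
C_+=\{\xi\mid h'(\bar x)\xi=0,\ g'_{A_+}(\bar x)\xi=0\},\qquad C=\{\xi\in C_+\mid g'_{A_0}(\bar x)\xi\le0\}.
$$

The *second-order sufficient condition* (SOSC) requires that $\langle H\xi,\xi\rangle>0$ for all $\xi\in C\setminus\{0\}$. Following [8] and [6, Definition 2.1], the multiplier $(\bar\lambda,\bar\mu)$ is *critical* if there are $\xi\in C\setminus\{0\}$, $\eta\in\mathbf R^l$, and $\zeta\in\mathbf R^m$ with

$$
H\xi+h'(\bar x)^{\mathrm T}\eta+g'(\bar x)^{\mathrm T}\zeta=0,\quad \zeta_{A_0}\ge0,\quad\zeta_N=0,\quad \zeta_i\langle g_i'(\bar x),\xi\rangle=0\ \ (i\in A_0). \tag{1.5}
$$

Otherwise it is *noncritical*. Since (1.5) gives $\langle H\xi,\xi\rangle=0$, SOSC implies noncriticality.

The classical extensions of the Dennis–Moré theorem [4] to the primal iterates of SQP assume both SOSC and linear independence of the active constraint gradients; see [1, 2] and [3, Theorem 15.7]. Fernández, Izmailov, and Solodov [6] removed the constraint qualification. Their main result [6, Theorems 3.3 and 3.4] concerns a pSQP sequence converging to $(\bar x,\bar\lambda,\bar\mu)$ with $(\omega_3^k)_N\to0$. Let $\pi_K$ be the Euclidean projector onto a closed convex cone $K$, set

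$$
\delta_k=\|x^{k+1}-x^k\|+\|x^k-\bar x\|,
$$

and suppose that

$$
\pi_K(-\omega_1^k)=o(\delta_k),\qquad \omega_2^k=o(\delta_k),\qquad(\omega_3^k)_A=o(\delta_k). \tag{1.6}
$$

Then $\{x^k\}$ converges superlinearly if SOSC holds and $K=C$, and also if the multiplier is noncritical and $K=C_+$.

The proof in [6] has two stages. The first bounds $\|x-\bar x\|$ by a projected KKT residual, once for each case [6, Theorems 2.2 and 2.3]. It splits $A_0$ according to which term attains the minimum in $\min\{\mu_i,-g_i(x)\}$. In the noncritical case it splits one part again by the sign of $\mu_i$, and then passes to the limit in a cone built from these index sets. The second stage estimates the residual along the iteration [6, Proposition 3.2].

The later treatments that we know also rely on error bounds. Sarabi [10] extends the quasi-Newton results to piecewise linear-quadratic composite problems through primal estimates of the same kind, using a reduction lemma and the outer Lipschitz property of subgradient mappings. Wu, Wang, and Hu [11, Theorem 4.1] obtain a necessary and sufficient condition for the primal superlinear rate of a convergent pSQP sequence. They take an error bound as a hypothesis, and refer to [6] for the validity of the projected bound under SOSC.

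We prove the theorem without either stage. We expand the iteration at the solution and take a limit $\xi$ of $(x^{k+1}-\bar x)/\delta_k$. The obstacle is the dual error term, which need not be $O(\delta_k)$. Its size turns out to be irrelevant: for large $k$ its inner product with any vector of $C$ is nonpositive, and complementarity in (1.4) makes its inner product with $\xi$ exactly zero. Testing the expanded equation against $\xi$ settles the SOSC case, and testing it also against $-C$ settles the noncritical case. The complete argument consists of Lemmas 2.1 and 2.2 and the proof of Theorem 3.2.

Several ingredients are borrowed. Passing to a limiting direction is a standard device, used in both error bound proofs of [6], and the second of those proofs pairs the stationarity relation with that direction. The sign of the dual error term on $C$ is used in [6, Proposition 3.1] to obtain necessary conditions. The exact orthogonality reflects the polyhedral structure behind Robinson's reduction lemma (see [5, Lemma 2E.4]), although we do not use that lemma. Our contribution is to show that the sign and the orthogonality, applied to the iteration itself, already prove sufficiency in both cases.

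A few conventions remain. For $t_k\ge0$, the relation $a^k=o(t_k)$ means that $\|a^k\|\le\varepsilon_kt_k$ for all large $k$, with $\varepsilon_k\to0$. "Superlinear" always means Q-superlinear. Minima of vectors are componentwise. The polar of a closed convex cone $K$ is $K^\circ=\{z\mid\langle z,v\rangle\le0\ \forall v\in K\}$. The projector $\pi_K$ is nonexpansive and vanishes on $K^\circ$. Moreover, $z-\pi_K(z)\in K^\circ$, that is,

$$
\langle z,v\rangle\le\langle\pi_K(z),v\rangle\qquad\forall z\in\mathbf R^n,\ v\in K. \tag{1.7}
$$

## 2. Expansion at the solution

Write $e^k=x^k-\bar x$. The triangle inequality gives

$$
\max\{\|e^k\|,\|e^{k+1}\|,\|d^k\|\}\le\delta_k\le2\|e^k\|+\|e^{k+1}\|. \tag{2.1}
$$

Hence the superlinear rate $e^{k+1}=o(\|e^k\|)$ is equivalent to $e^{k+1}=o(\delta_k)$. The dual error will enter only through the vector

$$
\nu^k=h'(\bar x)^{\mathrm T}(\lambda^{k+1}-\bar\lambda)+g'(\bar x)^{\mathrm T}(\mu^{k+1}-\bar\mu)=L_x(\bar x,\lambda^{k+1},\mu^{k+1}).
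$$

**LEMMA 2.1.** *Let a pSQP sequence converge to $(\bar x,\bar\lambda,\bar\mu)$, with $(\omega_3^k)_N\to0$. Then*

$$
He^{k+1}+\nu^k+\omega_1^k=o(\delta_k), \tag{2.2}
$$

$$
h'(\bar x)e^{k+1}+\omega_2^k=o(\delta_k), \tag{2.3}
$$

$$
g_A'(\bar x)e^{k+1}+(\omega_3^k)_A-s_A^k=o(\delta_k), \tag{2.4}
$$

*and for all large $k$*

$$
\langle\nu^k,v\rangle=\sum_{i\in A_0}\mu_i^{k+1}\langle g_i'(\bar x),v\rangle\le0\qquad\forall v\in C. \tag{2.5}
$$

*Proof.* Expanding $f'$, $h'$, and $g'$ at $\bar x$ and using convergence of the multipliers, we get

$$
L_x(x^k,\lambda^{k+1},\mu^{k+1})=\nu^k+He^k+o(\|e^k\|).
$$

Since $L_{xx}(x^k,\lambda^k,\mu^k)\to H$ and $e^k+d^k=e^{k+1}$, substitution in (1.2) gives (2.2). Likewise, $h(x^k)=h'(\bar x)e^k+o(\|e^k\|)$ and $h'(x^k)\to h'(\bar x)$ turn (1.3) into (2.3). The same computation for $g_A$ gives (2.4).

Finally, $s_N^k\to g_N(\bar x)<0$, so (1.4) yields $\mu_N^{k+1}=0=\bar\mu_N$ for large $k$. For $v\in C$, only the indices in $A_0$ then contribute to $\langle\nu^k,v\rangle$. For these indices $\bar\mu_i=0$, $\mu_i^{k+1}\ge0$, and $\langle g_i'(\bar x),v\rangle\le0$, which proves (2.5). □

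The next standard fact allows us to recognize criticality from inner products alone; compare the discussion after Definition 2.1 in [6].

**LEMMA 2.2.** *If some $\xi\in C\setminus\{0\}$ satisfies $\langle H\xi,\xi\rangle\le0\le\langle H\xi,u\rangle$ for all $u\in C$, then $(\bar\lambda,\bar\mu)$ is critical.*

*Proof.* The Farkas lemma states that

$$
C^\circ=\{h'(\bar x)^{\mathrm T}\eta+g'(\bar x)^{\mathrm T}\zeta\mid\zeta_{A_0}\ge0,\ \zeta_N=0\}.
$$

As $-H\xi\in C^\circ$, some $(\eta,\zeta)$ satisfies the first three relations in (1.5). Then $\sum_{i\in A_0}\zeta_i\langle g_i'(\bar x),\xi\rangle=-\langle H\xi,\xi\rangle\ge0$. No term of this sum is positive, so all of them vanish. □

## 3. Primal superlinear rate of pSQP sequences

The necessary conditions of [6, Proposition 3.1] can be read off from Lemma 2.1, by essentially the argument given in that paper.

**PROPOSITION 3.1.** *Let a pSQP sequence converge to $(\bar x,\bar\lambda,\bar\mu)$, with $(\omega_3^k)_N\to0$. If $\{x^k\}$ converges superlinearly, then $\pi_C(-\omega_1^k)$, $\omega_2^k$, and $(\omega_3^k)_{A_+}$ are all $o(\delta_k)$.*

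*Proof.* Insert $e^{k+1}=o(\delta_k)$ in (2.2)–(2.4). This gives $-\omega_1^k=\nu^k+o(\delta_k)$, $\omega_2^k=o(\delta_k)$, and $(\omega_3^k)_A=s_A^k+o(\delta_k)$. For large $k$ we have $\pi_C(\nu^k)=0$ by (2.5), and $s_{A_+}^k=0$ because $\mu_{A_+}^{k+1}>0$. Since $\pi_C$ is nonexpansive, the claims follow. □

We now come to the main theorem. Case (a) with $K=C$ is [6, Theorem 3.4]. Case (b) with $K=C_+$ is [6, Theorem 3.3]; the sign of $\omega_1^k$ is immaterial there because $\pi_{C_+}$ is linear.

**THEOREM 3.2.** *Let $K$ be a closed convex cone containing $C$, and assume that either*

(a) *SOSC holds, or*

(b) *$(\bar\lambda,\bar\mu)$ is noncritical and $K$ also contains $-C$.*

*Let a pSQP sequence converge to $(\bar x,\bar\lambda,\bar\mu)$, with $(\omega_3^k)_N\to0$. If (1.6) holds, then $\{x^k\}$ converges superlinearly.*

*Proof.* If not, then $\|e^{k+1}\|>\varepsilon\delta_k$ for some $\varepsilon>0$ and infinitely many $k$. Since $\|e^{k+1}\|\le\delta_k$, there is a subsequence along which $\delta_k>0$ and

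$$
e^{k+1}/\delta_k\to\xi\ne0 .
$$

From now on $k$ runs over this subsequence. Dividing (2.3) and (2.4) by $\delta_k$ and using (1.6), we find that

$$
h'(\bar x)\xi=0,\qquad g_A'(\bar x)\xi=\lim s_A^k/\delta_k\le0 .
$$

Suppose that $\langle g_i'(\bar x),\xi\rangle<0$ for some $i\in A$. Then for all large $k$ we have $s_i^k<0$, and so $\mu_i^{k+1}=0$ by (1.4). In the limit $\bar\mu_i=0$, that is, $i\notin A_+$. This shows both that $\xi\in C$ and that, for $v=\xi$, each term of the sum in (2.5) has a zero factor. Thus

$$
\langle\nu^k,\xi\rangle=0\quad\text{for all large }k. \tag{3.1}
$$

For any fixed $v\in K$, relations (2.2), (1.7), and (1.6) give

$$
\langle H\xi,v\rangle+\frac{\langle\nu^k,v\rangle}{\delta_k}
=\frac{\langle-\omega_1^k,v\rangle}{\delta_k}+o(1)
\le\frac{\langle\pi_K(-\omega_1^k),v\rangle}{\delta_k}+o(1)=o(1). \tag{3.2}
$$

Taking $v=\xi$ and using (3.1), we obtain $\langle H\xi,\xi\rangle\le0$. In case (a) this is a contradiction.

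In case (b) we may also take $v=-u$ with any $u\in C$. Then $\langle\nu^k,v\rangle\ge0$ for large $k$ by (2.5), and (3.2) yields $\langle H\xi,u\rangle\ge0$. By Lemma 2.2 the multiplier is critical, again a contradiction. □

This completes the proof of the main result. The rest of the section records what else the argument gives.

*Remark* 3.1. In case (b) one may take for $K$ the linear span of $C$, which can be smaller than $C_+$. For example, let $n=3$, $l=0$, $f(x)=x_2x_3$, $g(x)=(x_1,-x_1)$, $\bar x=0$, and $\bar\mu=0$. The multiplier is noncritical, SOSC fails, $C=\{0\}\times\mathbf R^2$, and $C_+=\mathbf R^3$.

The variant in [6, Remark 3.3] replaces (a) and (b) by the assumption that $\langle H\xi,\xi\rangle<0$ on $C\setminus\{0\}$, and uses (1.6) with $K=-C$. It follows by taking $v=-\xi$ in (3.2).

*Remark* 3.2. Keep the hypotheses of Theorem 3.2 except (1.6), and put

$$
\rho_k=\|\pi_K(-\omega_1^k)\|+\|\omega_2^k\|+\|(\omega_3^k)_A\|.
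$$

Let $r_k$ be the sum of $\rho_k$ and the norms of the left-hand sides of (2.2)–(2.4). Then $\|e^{k+1}\|=O(r_k)$. Otherwise $e^{k+1}\ne0$ and $r_k=o(\|e^{k+1}\|)$ along a subsequence, and the proof above gives the same contradiction with $\|e^{k+1}\|$ in place of $\delta_k$. As $r_k=\rho_k+o(\delta_k)$, (2.1) now yields

$$
\|e^{k+1}\|=O(\rho_k)+o(\|e^k\|),
$$

which is estimate (3.10) of [6] for the projector $\pi_K$.

*Remark* 3.3. Wu, Wang, and Hu [11] replace the requirement on $(\omega_3^k)_A$ by a weaker one. On our scale $\delta_k$ it reads

$$
\min\{\mu_A^{k+1},\,-g_A(x^k)-g_A'(x^k)d^k\}=o(\delta_k). \tag{3.3}
$$

By (2.4), the second argument of the minimum equals $-g_A'(\bar x)e^{k+1}+o(\delta_k)$. Since $\mu^{k+1}\ge0$, (3.3) can therefore be added to the conclusions of Proposition 3.1.

Condition (3.3) can also replace the last relation of (1.6) in Theorem 3.2. Along the subsequence in the proof, it gives

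$$
\min\{\mu_i^{k+1}/\delta_k,\,-\langle g_i'(\bar x),\xi\rangle\}\to0,\qquad i\in A.
$$

Hence $\langle g_i'(\bar x),\xi\rangle\le0$, and strict inequality forces $\mu_i^{k+1}=o(\delta_k)$ and $\bar\mu_i=0$. Thus $\xi\in C$ and $\langle\nu^k,\xi\rangle=o(\delta_k)$, which serves in place of (3.1). In particular, the SOSC case of the characterization in [11, Theorem 4.1] also needs no error bound.

Finally, the order of deduction in [6] can be reversed. The error bounds [6, Theorems 2.2 and 2.3] are the following statement in case (b) with $K=C_+$ and in case (a) with $K=C$, respectively.

**COROLLARY 3.3.** *Let $K\supset C$ be a closed convex cone, and assume* (a) *or* (b) *of Theorem 3.2. Then there is $c>0$ such that, for all $(x,\lambda,\mu)$ near $(\bar x,\bar\lambda,\bar\mu)$,*

$$
\|x-\bar x\|\le c\big(\|\pi_K(L_x(x,\lambda,\mu))\|+\|h(x)\|+\|\min\{\mu,-g(x)\}\|\big).
$$

*Proof.* Otherwise there are points $(x^k,\lambda^k,\hat\mu^k)\to(\bar x,\bar\lambda,\bar\mu)$, with $x^k\ne\bar x$, at which the three terms on the right are $o(\|e^k\|)$. List each point twice in succession. This preserves these properties and ensures that $\{x^k\}$ does not converge superlinearly.

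Set

$$
p^k=\min\{\hat\mu^k,-g(x^k)\},\qquad\mu^k=\hat\mu^k-p^k,\qquad s^k=g(x^{k+1})+p^{k+1}.
$$

Then $p^{k+1}=o(\delta_k)$, $\mu^k\to\bar\mu$, and $\min\{\mu^{k+1},-s^k\}=0$. Hence $\{(x^k,\lambda^k,\mu^k)\}$ is a pSQP sequence, with perturbations defined by (1.2), (1.3), and the formula for $s^k$ in (1.4). Taylor's formula gives

$$
-\omega_1^k=L_x(x^{k+1},\lambda^{k+1},\hat\mu^{k+1})+o(\delta_k),\quad
-\omega_2^k=h(x^{k+1})+o(\delta_k),\quad
\omega_3^k=p^{k+1}+o(\delta_k).
$$

So $\omega_3^k\to0$ and (1.6) holds, contradicting Theorem 3.2. □

## 4. Consequences for particular methods

For completeness we derive [6, Theorems 4.1–4.3]. The interpretation of these methods as pSQP iterations is taken from [6].

### 4.1. Basic and quasi-Newton SQP

Given a symmetric matrix $B_k$, let $(x^{k+1},\lambda^{k+1},\mu^{k+1})$ be a KKT point of

$$
\begin{aligned}
&\text{minimize}&&\langle f'(x^k),x-x^k\rangle+\tfrac12\langle B_k(x-x^k),x-x^k\rangle\\
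&\text{subject to}&&h(x^k)+h'(x^k)(x-x^k)=0,\quad g(x^k)+g'(x^k)(x-x^k)\le0 .
\end{aligned}
$$

The Dennis–Moré condition relative to a cone $K$ is

$$
\pi_K\big((L_{xx}(x^k,\lambda^k,\mu^k)-B_k)d^k\big)=o(\|d^k\|). \tag{4.1}
$$

**THEOREM 4.1.** *Suppose that these iterates converge to $(\bar x,\bar\lambda,\bar\mu)$. Condition (4.1) with $K=C$ is necessary for superlinear convergence of $\{x^k\}$, and under SOSC it is sufficient. If $(\bar\lambda,\bar\mu)$ is noncritical, then (4.1) with $K=C_+$, or just with $K=\operatorname{span}C$, is sufficient.*

*Proof.* The iterates satisfy (1.2)–(1.4) with $\omega_1^k=(B_k-L_{xx}(x^k,\lambda^k,\mu^k))d^k$, $\omega_2^k=0$, and $\omega_3^k=0$. Since $\|d^k\|\le\delta_k$, Theorem 3.2 gives the sufficiency claims. If the rate is superlinear, then eventually $\|e^k\|\le2\|d^k\|$ and so $\delta_k\le3\|d^k\|$. Proposition 3.1 then gives necessity. □

### 4.2. Linearly constrained Lagrangian methods

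Here $g(x)=-x$, and a penalty parameter $c\ge0$ is fixed. The triple $(x^{k+1},\lambda^{k+1}-\lambda^k,\mu^{k+1})$ is a KKT point of

$$
\begin{aligned}
&\text{minimize}&&f(x)+\langle\lambda^k,h(x)\rangle+\tfrac c2\|h(x)\|^2\\
&\text{subject to}&&h(x^k)+h'(x^k)(x-x^k)=0,\quad x\ge0 .
\end{aligned}
$$

**THEOREM 4.2.** *If $\{(x^k,\lambda^k,\mu^k)\}$ is generated in this way and converges to $(\bar x,\bar\lambda,\bar\mu)$, and if $(\bar\lambda,\bar\mu)$ is noncritical, then $\{x^k\}$ converges superlinearly.*

*Proof.* Relations (1.2)–(1.4) hold with $\omega_2^k=0$, $\omega_3^k=0$, and

$$
\omega_1^k=\big[L_x(x^{k+1},\lambda^k,\mu^k)-L_x(x^k,\lambda^k,\mu^k)-L_{xx}(x^k,\lambda^k,\mu^k)d^k\big]+c\,h'(x^{k+1})^{\mathrm T}h(x^{k+1}).
$$

By the mean value theorem the bracket is $o(\|d^k\|)$, and so is $h(x^{k+1})=h(x^{k+1})-h(x^k)-h'(x^k)d^k$. Apply Theorem 3.2(b) with $K=\mathbf R^n$. □

### 4.3. Quadratically constrained subproblems

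In sequential quadratically constrained quadratic programming, $(x^{k+1},\lambda^{k+1},\mu^{k+1})$ is a KKT point of the problem obtained from (1.1) by replacing $f$, $h$, and $g$ with their second-order Taylor polynomials at $x^k$.

**THEOREM 4.3.** *If these iterates converge to $(\bar x,\bar\lambda,\bar\mu)$ and $(\bar\lambda,\bar\mu)$ is noncritical, then $\{x^k\}$ converges superlinearly.*

*Proof.* The perturbations are

$$
\omega_1^k=\big(L_{xx}(x^k,\lambda^{k+1},\mu^{k+1})-L_{xx}(x^k,\lambda^k,\mu^k)\big)d^k,
$$

$$
\omega_2^k=\tfrac12h''(x^k)[d^k,d^k],\qquad\omega_3^k=\tfrac12g''(x^k)[d^k,d^k].
$$

All three are $o(\|d^k\|)$, so Theorem 3.2(b) applies with $K=\mathbf R^n$. □

## 5. Concluding remarks

For a convergent pSQP sequence, the sufficient conditions of [6] under SOSC and under noncriticality both come from the single inequality (3.2). The dual error needs no estimate, and the primal error bounds can be deduced afterwards. As in [6], existence and convergence of the primal-dual iterates are hypotheses of the theorem.

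The perturbations of stabilized SQP need not satisfy (1.6). The question about its primal rate raised in [6, section 4.4] has been answered negatively in [11], by an example satisfying SOSC and linear independence of the constraint gradients.
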